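# Two Camps from None: How Neutral Moderation Can Create a Partisan Divide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao and Liu (2025) show that moderation aimed only at toxicity can shift the balance between two given ideological camps. This paper shows that it can also create the camps. Users hold fixed opinions spread evenly over $d\ge2$ issues. Civil users have uniformly distributed motives to post and care about the reactions of other civil creators, while toxic users ignore feedback. We solve the model for a class of personalized feeds, with reach below an explicit bound. Below a moderation threshold, the only equilibrium represents every opinion equally. Above it, there is exactly one stable equilibrium up to rotation: two equal and opposed camps on a single axis, separated by a band of moderates who never post. The change is discontinuous, the band widens with moderation, and the two sides of every issue remain perfectly balanced. With many issues, the class includes softmax feeds of intermediate strength. Adding an exposure floor of $1/(1+e^2)\approx11.9\%$ to a softmax feed rules out stable two-camp equilibria on a single axis at all parameter values, and no lower floor does.

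## 1 Introduction

> "Meanwhile the moderate part of the citizens perished between the two…"
>
> — Thucydides, *History of the Peloponnesian War*, III.82 (Crawley translation)

People disagree about many things, yet political talk online often looks like a contest between two sides, with little heard from those in between (Bail, 2021). Large experiments that alter users' feeds have found little effect on their attitudes (Guess et al., 2023; Nyhan et al., 2023). This suggests that part of online polarization concerns who chooses to speak.

Bao and Liu (2025) identify one way in which platforms influence that choice. Removing toxic posts gives the remaining posts more reach. Extra reach encourages a creator who expects approval and discourages one who expects hostility, so a neutral rule can favor a majority over a minority. Their two camps are given in advance, and moderation affects civil creators in equal-sized camps alike. They also hold the audience fixed, and conjecture that user exit would hasten the minority's decline.

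We ask whether the same mechanism can produce the camps themselves. Our population has no groups, no majority and no privileged issue, and nobody changes their mind. We keep Bao and Liu's likes, dislikes, uniform shocks and competition for attention, and extend their ideological distance and personalization filter to many issues. The main change is that users who fall silent also leave the audience that creators care about. We also let toxic users post regardless of feedback, and we leave the scale of reach free.

The analysis yields two main insights. First, neutral moderation can produce exactly two camps on exactly one axis, whatever the number of issues. This holds under an explicit condition on the feed and an upper bound on reach (Proposition 1). Below a moderation threshold, posts mirror the population. Above it, the stable equilibrium is unique up to the direction of the axis, and users near the middle of that axis are completely silent. For softmax feeds with many issues, the condition holds when personalization is of intermediate strength, and the bound allows reach of order $d$ times its critical level (Proposition 2).

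Second, in this setting the divide escapes comparisons between sides. On every issue, the two sides have the same volume, engagement and removal rate. Civil volume and engagement per post are also higher than in the representative equilibrium (Proposition 3). A platform that watches these measures has no reason to intervene.

We then study three extensions. An exposure floor makes a softmax feed immune to two camps on a single axis, and we find the lowest floor that works for all parameters. The two-camp outcome survives small asymmetries in the population and the feed. At a given reach, it also survives a limited audience of passive readers.

The paper relates to three strands of literature. The first studies self-censorship, following Noelle-Neumann (1974). Gaisbauer et al. (2020) analyze two fixed opinion groups in which only those who speak give feedback, and we borrow that assumption. Sarkar and Hadfield (2024) show how rational silence can produce false polarization. Kanik and Hakobyan (2026) show how the pursuit of popularity can displace neutral opinions. These models start from a given axis of conflict. Here the single axis and the number of camps are conclusions.

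The second strand explains one-dimensional disagreement through persuasion (DeMarzo et al., 2003; Gaitonde et al., 2021; Hązła et al., 2024). We obtain it with fixed opinions, as an equilibrium response to a platform rule.

The third strand supplies our methods. Bramoullé et al. (2014) use potentials and eigenvalues to study network games with truncated linear best responses. Pattern formation from nearby support and more distant inhibition is classical (Amari, 1977), and phase transitions on spheres are studied by Shalova and Schlichting (2024) and Mun and Rosenzweig (2026). The closest mathematical precedents prove axial symmetry for liquid crystals with a quadratic interaction (Fatkullin and Slastikov, 2005; Liu et al., 2005; Ball, 2020). Like Ball, we diagonalize a second-moment matrix and compare coordinate planes. Our interaction is neither quadratic nor even, so we combine that idea with a Perron–Frobenius argument and a two-point rearrangement (Baernstein and Taylor, 1976).

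Section 2 sets up the model and Section 3 solves it. Section 4 presents the extensions, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

A platform has a unit mass of users. Each holds an opinion $z$ on the unit sphere $\mathbb S\subset\mathbb R^d$, where $d\ge2$ is the number of issues. Opinions follow the uniform probability distribution $\sigma$. This is the case, for example, if positions on the issues are independent standard normal variables and only their direction matters. Two opinions have *similarity* $t=z\cdot y$ and ideological distance $(1-t)/2$. Setting $d=1$ would give Bao and Liu's two groups, with equal sizes.

A share $x\in(0,1)$ of users are toxic, independently of opinion. The rest are *civil*.

### 2.1 Content Consumption

A reader who sees a civil post of similarity $t$ obtains
$$U^r=-\alpha\,\frac{1-t}{2}+\varepsilon_r,\qquad \varepsilon_r\sim U[-1,1],$$
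where $\alpha\in(0,1]$ measures aversion to disagreement. The reader likes the post if $U^r\ge0$ and dislikes it if $U^r\le-\gamma$, where $\gamma\in(0,1)$. Creators value a like at $1$ and a dislike at $\omega\in[-1,0)$. The expected value of one impression is therefore $b(t-r)$, with
$$b=\frac{\alpha(1-\omega)}4>0,\qquad r=1-\frac{2[1+\omega(1-\gamma)]}{\alpha(1-\omega)}<1 .$$
A reader is welcome when similarity exceeds $r$.

The *feed* shows a post to a reader with relative probability $w(t)$, where $w:[-1,1]\to(0,1]$ is smooth. Because $w$ depends only on similarity, it favors no viewpoint. The value of a potential reader to a creator is
$$k(t)=b\,(t-r)\,w(t).$$
Our leading example is the *softmax feed* $w(t)=e^{\theta(t-1)}$, where $\theta\ge0$ is the strength of personalization. It applies Bao and Liu's filter at a constant rate per unit of ideological distance.

### 2.2 Content Creation and Moderation

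Let $p(z)$ be the share of civil users with opinion $z$ who post, and let $m=\int p\,d\sigma$. Toxic users follow their intrinsic motives alone and post with probability $1/2$. The platform removes a share $\beta\in[0,1]$ of toxic posts, so surviving volume is
$$V=(1-x)\,m+\tfrac12x(1-\beta).\tag{1}$$

Reach per post is $R(V)\ge0$. We assume that $R$ is continuous and strictly decreasing on $[0,1]$, and that total attention $VR(V)$ is nondecreasing on $[0,\frac12]$. An example is the linear reach $R(V)=M(1-V)$. Bao and Liu set $M=1$. We let $M$ vary, since it measures the importance of feedback relative to intrinsic motives.

Write $Kp(z)=\int k(z\cdot y)\,p(y)\,d\sigma(y)$. A civil user cares about the reactions of other civil creators, and posts if
$$U^c(z)=R(V)\,(1-x)\,Kp(z)+\varepsilon_c>0,\qquad \varepsilon_c\sim U[-1,1].$$

### 2.3 Equilibrium Concept

Define the *gain*
$$g=\tfrac12(1-x)R(V).\tag{2}$$
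Rational expectations require
$$p=\left[\tfrac12+gKp\right]_0^1,\tag{3}$$
where $[\,\cdot\,]_0^1$ truncates to $[0,1]$. A solution of (3) is a *profile at gain $g$*. An *equilibrium* is a profile and a gain that also satisfy (1) and (2). It is *representative* if $p$ is constant, so that civil posts have the same opinion distribution as the population.

Suppose that posting rates adjust toward best responses. Small changes in incentives matter on the set $\Omega=\{0<p<1\}$. Call a disturbance $f\in L^2(\sigma)$ *admissible* if it vanishes outside $\Omega$ and $\int f\,d\sigma=0$. Such a disturbance changes who posts while leaving reach unchanged. In the linearized adjustment process, $\|f\|^2$ changes at rate $2Q(f)$, where
$$Q(f)=g\langle f,Kf\rangle-\|f\|^2 .$$
A profile is *stable* if $Q(f)\le0$ for every admissible $f$. The inequality must be weak, because rotating an equilibrium gives another equilibrium.

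## 3 Analysis

We start with two benchmarks, which show that both audience exit and personalization are needed.

**Lemma 1 (Benchmarks without Two Camps).** *For every $\beta\in[0,1]$:*

*(a) Fixed Audience: If creators count the reactions of all civil users, whether or not they post, every equilibrium is representative.*

*(b) No Personalization: If $w$ is constant, every equilibrium is a monotone function of $z\cdot v$ for some unit vector $v$.*

Without personalization, a user always prefers to be closer to the prevailing opinion. One side may dominate, but the middle is never quieter than both ends.

To analyze the full model, decompose $L^2(\sigma)$ into the spaces $\mathcal H_\ell$ of spherical harmonics of degree $\ell$. The operator $K$ multiplies $\mathcal H_\ell$ by a number $\mu_\ell$. Degree $0$ describes overall volume, and degree $1$ describes a tilt toward one side. Degree $2$ consists of the traceless quadratic forms, such as $d(z\cdot v)^2-1$. Define
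$$k_e(t)=\frac{k(t)+k(-t)}2,\qquad \kappa=\int\max\{k_e(z\cdot y),0\}\,d\sigma(y),\qquad \nu=\max\Big\{2\kappa,\ \sup_{\ell\ne2}\mu_\ell\Big\}.$$

**Condition P.** *The function $k_e$ is strictly convex on $[-1,1]$, and $\mu_2>\nu$.*

Convexity says that a user facing two equal and opposite groups gains increasingly from being nearer to one of them. The inequality says that degree-two patterns are amplified most. The term $2\kappa$ will keep posting rates below one.

Condition P implies $\mu_0<0$. Set
$$g^*=\frac1{\mu_2},\qquad \bar g=\frac1\nu\in(g^*,\infty],\qquad m^*=\frac{\mu_2}{2(\mu_2-\mu_0)},$$
$$\Gamma(\beta)=\tfrac12(1-x)\,R\big((1-x)m^*+\tfrac12x(1-\beta)\big).$$
The function $\Gamma$ is strictly increasing. Let $\beta^*$ solve $\Gamma(\beta^*)=g^*$. If there is no solution in $[0,1]$, put $\beta^*=+\infty$ when $\Gamma<g^*$ and $\beta^*=-\infty$ when $\Gamma>g^*$.

**Proposition 1 (Two-Camp Equilibrium).** *Suppose that Condition P holds and $\frac12(1-x)R(0)<\bar g$.*

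*(a) **Representative Speech:** If $\beta<\beta^*$, there is a unique equilibrium. It is representative and stable.*

*(b) **Two Camps:** If $\beta>\beta^*$, there is exactly one stable equilibrium up to rotation. For some unit vector $v$ and some $\xi(\beta)\in(0,1)$, it has the form*
$$p(z)=P(|z\cdot v|),$$
*where $P=0$ on $[0,\xi(\beta)]$ and $P$ is strictly increasing on $[\xi(\beta),1]$. The half-width $\xi(\beta)$ of the silent band is strictly increasing in $\beta$.*

*(c) **Abrupt Onset:** Suppose $\beta^*\in(0,1)$. The stable equilibrium converges uniformly to $m^*$ as $\beta\uparrow\beta^*$. With $v$ held fixed, it converges uniformly to $m^*d\,(z\cdot v)^2$ as $\beta\downarrow\beta^*$. The variance of $z\cdot v$ among civil posts thus jumps from $1/d$ to $3/(d+2)$.*

Moderation raises reach, which makes creators more sensitive to the composition of their audience. Suppose that both ends of some axis become slightly more active. A user near one end is shown mostly to friendlier readers and is screened from the other end. A user in the middle is shown to both and pleases neither. As the middle withdraws, the audience becomes more concentrated at the ends. Past $\beta^*$, this feedback sustains itself.

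That reasoning shows why representative speech fails, but does not determine what replaces it. All $(d-1)(d+2)/2$ dimensions of $\mathcal H_2$ become unstable together, and for $d\geq 3$ they include rings and patterns with several axes. The central step of the proof shows that every such arrangement is unstable. The profile that remains is the global maximizer of the game's potential at its gain. Part (b) is exact and is not restricted to a neighborhood of the threshold.

The next result shows where softmax feeds satisfy Condition P.

**Proposition 2 (Three Regimes of Personalization).** *Fix $b>0$, $r\in(0,1)$ and a softmax feed. There is $c>0$ such that the following holds for all sufficiently large $d$.*

*(a) **Weak:** If $\theta r<1$, then $1/\mu_1$ is of order $d$. At gains $1/\mu_1<g<cd^2$, every stable profile depends on a single axis and has a nonzero mean opinion.*

*(b) **Intermediate:** If $1<\theta r<2$, then Condition P holds, $g^*$ is of order $d^2$, and $\bar g\ge cd^3$. For any $x\in(0,1)$, any threshold $\beta^*\in(0,1)$ arises from a linear reach that satisfies the bound in Proposition 1.*

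*(c) **Strong:** If $\theta r>2$, the only profile at gains $g<cd^3$ is representative.*

With many issues, most pairs of users have similarity near zero. A slightly more similar reader is less hostile but is also more likely to see the post. When $\theta r>1$, the second effect dominates. Joining a growing side then brings more hostility, so a one-sided tilt corrects itself. When also $\theta r<2$, leaning toward one of two opposed sides still pays.

A large $d$ is sufficient but not necessary. For $d=3$, $r=0.8$ and $\theta=2.5$, numerical evaluation in units of $be^{-\theta}$ gives $(\mu_0,\dots,\mu_4)\approx(-0.45,\,0.04,\,0.21,\,0.14,\,0.06)$, smaller values thereafter, and $2\kappa\approx0.17$. About 16% of civil users post at the threshold. For large $d$, that share is of order $d^{-2}$.

We next ask what the platform would observe.

**Proposition 3 (Balanced Polarization).** *Under the assumptions of Proposition 1, let $\beta>\beta^*$ and consider the stable equilibrium.*

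*(a) For every direction $u$, the groups $\{z\cdot u>0\}$ and $\{z\cdot u<0\}$ have the same civil volume, engagement with civil posts, toxic share and removal rate.*

*(b) Compared with an (unstable) representative equilibrium at the same $\beta$, there are more civil posts, a higher average engagement payoff per civil post, and a higher total surplus from civil creation. Users in the silent band have strictly lower expected creation surplus.*

Bao and Liu recommend auditing outcomes across ideological groups. Proposition 3 shows a limit of such audits. Here the loss falls on the middle of an axis that did not exist in the population. To detect it, an auditor must look at the dispersion of posted opinions as well as their balance.

## 4 Extension

We first consider a neutral change to the feed. We then relax the symmetry of the model and the assumption that only creators react.

### 4.1 An Exposure Floor

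Suppose that the platform guarantees every post a minimum relative exposure $\eta\in[0,1]$ to every reader:
$$w(t)=\eta+(1-\eta)e^{\theta(t-1)}.$$

**Proposition 4 (Sharp Exposure Floor).** *Let $\eta^*=1/(1+e^2)$.*

*(a) If $\eta\ge\eta^*$, then for all preferences, $\theta\ge0$, $d\ge2$ and $g>0$, every stable profile that depends only on $z\cdot v$ is monotone in $z\cdot v$. Moreover, $\mu_1>\mu_\ell$ for all $\ell\ge2$.*

*(b) If $\eta<\eta^*$, there are preferences, $\theta$, $d$ and a linear reach for which Proposition 1 applies with $\beta^*\in(0,1)$.*

The floor removes the shelter that distance gives to opposed camps. It excludes two camps on one axis whether or not they are equal in size, and it requires no knowledge of preferences. It does not guarantee representative speech, however. The pattern amplified most is now a one-sided tilt, so at high reach the platform may face the classical spiral of silence.

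### 4.2 Unequal Populations

Let opinions have a continuous density $\lambda$ with respect to $\sigma$, and replace $k(z\cdot y)$ by a continuous symmetric function $\tilde k(z,y)$. Define equilibrium and stability with $\lambda\,d\sigma$ in place of $d\sigma$.

**Proposition 5 (Small Asymmetries).** *Under the assumptions of Proposition 1, fix $\beta>\beta^*$ and $\Delta>0$. If $\sup|\lambda-1|$ and $\sup|\tilde k(z,y)-k(z\cdot y)|$ are small enough, a stable equilibrium exists. Every stable equilibrium is uniformly within $\Delta$ of the two-camp equilibrium for some axis $v$, and vanishes where $|z\cdot v|\le\xi(\beta)-\Delta$.*

A slight majority, or a slight correlation between issues, therefore leaves the division nearly unchanged.

### 4.3 Passive Readers

Suppose that creators also count a fixed mass $\zeta(1-x)$ of readers with uniformly distributed opinions. Equation (3) becomes
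$$p=[c_0+gKp]_0^1,\qquad c_0=\tfrac12+g\zeta\mu_0 .$$

**Proposition 6 (Passive Readers).** *Assume Condition P and fix $g<\bar g$. If $c_0>0$, the profiles are exactly the baseline profiles multiplied by $2c_0$, with the same stability. If $c_0\le0$, no civil user posts.*

At a given reach, passive readers lower the volume of civil posts without changing their distribution, until posting stops. At $g^*$, posting continues if $\zeta<m^*/(1-2m^*)$.

## 5 Conclusion

A divided conversation need not reveal a divided population. For the feeds and levels of reach characterized here, aversion to hostile feedback is enough to turn evenly spread opinions into two opposed camps. Moderation triggers the change by raising the reach of civil posts, although neither the rule nor the feed favors any viewpoint.

For platforms, this means that moderation and personalization should be evaluated together. The model also gives a testable prediction. When stricter moderation crosses the threshold, the mean posted opinion stays put, one principal component of posted opinions gains variance, and private attitudes do not move.

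Several questions remain. We have not classified equilibria above $\bar g$ or proved convergence of an adjustment process. Our proofs of the exact jump and of complete silence use the uniform distribution of motives. It would also be useful to let toxic users respond to feedback and to let the platform choose its feed.

## Appendix: Proofs

### A.1 Preliminaries

For a profile $p$ at gain $g$, write $h=\frac12+gKp$. Then $h$ is continuously differentiable, $p$ is Lipschitz, and $\Omega=\{0<h<1\}$. Let $f_\ell$ denote the component of $f$ in $\mathcal H_\ell$.

We use two standard facts (Atkinson and Han, 2012, Chapter 2). The Funk–Hecke formula gives $\mu_\ell=\mu_\ell^{(d)}(k)=\int k(z_1)L_{\ell,d}(z_1)\,d\sigma$. Here $L_{\ell,d}$ is the Legendre polynomial in dimension $d$, which has the parity of $\ell$ and satisfies $|L_{\ell,d}|\le L_{\ell,d}(1)=1$. Rodrigues' formula and one integration by parts give
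$$\mu^{(d)}_\ell(k)=\tfrac1d\,\mu^{(d+2)}_{\ell-1}(k'),\qquad \ell\ge1.\tag{4}$$

Let $D_{ij}=z_j\partial_i-z_i\partial_j$ be differentiation along rotations in the $(i,j)$ plane.

**Lemma A1.** *For any feed, let $p$ and $q$ be profiles at the same gain. Then*
$$\sum_\ell(1-g\mu_\ell)\,\|(p-q)_\ell\|^2\le0.\tag{5}$$
*Moreover, $f=D_{ij}p$ is admissible, and*
$$f=\mathbf 1_\Omega D_{ij}h\ \text{ a.e.},\qquad D_{ij}h=gKf,\qquad Q(f)=0.\tag{6}$$

*Proof.* Truncation is nondecreasing and 1-Lipschitz, so $(p-q)^2\le(p-q)\,gK(p-q)$ pointwise. Integrating gives (5).

The first identity in (6) is the chain rule, since the gradient of $h$ vanishes almost everywhere on $\{h=0\}\cup\{h=1\}$. The second holds because $K$ commutes with rotations. Rotations preserve $\int p\,d\sigma$, so $f$ has mean zero. Finally, $g\langle f,Kf\rangle=\langle f,D_{ij}h\rangle=\|f\|^2$. ∎

**Proof of Lemma 1.** In (a), $Kp$ is replaced by the constant $K1=\mu_0$. In (b), $k$ is affine, so $h$ is an affine function of $z$. ∎

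### A.2 Profiles at a Given Gain

Throughout this subsection, Condition P holds and $0<g<\bar g$. Thus $g\mu_\ell<1$ for $\ell\ne2$, and $g\kappa<\frac12$. Since
$$2\kappa<\mu_2\le\int|k_e(z_1)|\,d\sigma=2\kappa-\mu_0,$$
we have $\mu_0<0$. The only constant profile is
$$\bar m(g)=\frac1{2(1-g\mu_0)}\in(0,\tfrac12).$$
Note that $\bar m(g^*)=m^*$ and that $g\bar m(g)$ is increasing.

**Lemma A2 (Symmetry).**

*(a) A profile $p$ is invariant under every orthogonal map that commutes with $\Sigma=\int zz^{\mathsf T}p\,d\sigma$. In particular, $p$ is even.*

*(b) Every profile has $h<1$, so $p=\max\{h,0\}$. Its mass satisfies $m\ge\bar m(g)$, strictly if $h$ is somewhere negative.*

*(c) If $g<g^*$, the constant is the only profile, and it is stable. If $g=g^*$, every profile satisfies $p-m^*\in\mathcal H_2$. If $g>g^*$, the constant is unstable, and for every other profile $h$ takes both signs.*

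*Proof.* (a) If $O$ commutes with $\Sigma$, then $p\circ O$ is a profile with the same matrix $\Sigma$. It therefore has the same component in $\mathcal H_2$. All other coefficients in (5) are positive, so $p\circ O=p$.

(b) Since $p$ is even, $Kp(z)=\int k_e(z\cdot y)p(y)\,d\sigma\le\kappa$. Hence $h<1$. Integrating $p\ge h$ gives $m\ge\frac12+g\mu_0m$, strictly if $h$ is somewhere negative.

(c) For $g\le g^*$, apply (5) with $q=\bar m(g)$. For the constant profile $\Omega=\mathbb S$, so it is stable exactly when $g\mu_2\le1$. Now let $g>g^*$. If $h\ge0$ everywhere, then $p=h$, so $(1-g\mu_\ell)p_\ell=0$ for all $\ell\ge1$ and $p$ is constant. If $h\le0$ everywhere, then $p=0$ and $h=\frac12$, a contradiction. ∎

**Lemma A3 (Shape).** *If $g>g^*$, then for every stable profile, $h$ is a strictly increasing function of $|z\cdot v|$ for some unit vector $v$, with a zero at some $\xi\in(0,1)$.*

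*Proof.* Choose coordinates in which $\Sigma$ is diagonal, with entries $s_1\ge\dots\ge s_d$. By Lemma A2, $p$ and $h$ are even in each coordinate. Also $s_1>s_d$, since otherwise $p$ would be constant. Let $\mathbb S_+$ be the part of the sphere where all coordinates are positive.

*Step 1: A sign property.* Say that a function has *type* $(i,j)$ if it is odd in $z_i$ and in $z_j$, and even in each other coordinate. Such a function $f$ has mean zero, and for $z\in\mathbb S_+$,
$$Kf(z)=\int_{\mathbb S_+}G_{ij}(z,y)f(y)\,d\sigma(y),\qquad G_{ij}(z,y)=\sum_{\epsilon\in\{\pm1\}^d}\epsilon_i\epsilon_j\,k_e\Big(\sum_n\epsilon_nz_ny_n\Big).$$
The odd part of $k$ cancels between $\epsilon$ and $-\epsilon$. Summing first over $\epsilon_i$ and $\epsilon_j$ writes $G_{ij}$ as a sum of terms
$$k_e(Z+X+Y)-k_e(Z+X-Y)-k_e(Z-X+Y)+k_e(Z-X-Y)$$
with $X,Y>0$. Each is positive by strict convexity, so $G_{ij}>0$.

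It follows that an admissible $f$ of type $(i,j)$ with $Q(f)=0$ has one sign almost everywhere on $\mathbb S_+$. Otherwise, the function of type $(i,j)$ equal to $|f|$ on $\mathbb S_+$ would be admissible and have $Q>0$.

*Step 2: If $s_i>s_j$, then $D_{ij}h>0$ on $\mathbb S_+$.* The function $f=D_{ij}p$ has type $(i,j)$. It is nonzero, since invariance under rotations in this plane would give $s_i=s_j$. By (6) and Step 1, $D_{ij}h=gKf$ has one strict sign on $\mathbb S_+$.

Let $\tau$ exchange coordinates $i$ and $j$, and let $C=\{z\in\mathbb S_+:z_i>z_j\}$. Each $z\in C$ is reached from $\tau z$ by following $D_{ij}$ within $\mathbb S_+$. Hence $h(z)-h(\tau z)$ has that same strict sign on $C$. The sign is positive because
$$0<s_i-s_j=2^d\int_C(z_i^2-z_j^2)\,[p(z)-p(\tau z)]\,d\sigma .$$

*Step 3: A consequence of a second axis.* Suppose, for a contradiction, that $s_2>s_d$. From now on, $\tau$ and $C$ refer to the pair $(2,d)$. By Step 2,
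$$h(z)>h(\tau z)\quad\text{on }C.\tag{7}$$
We claim that $h(z)>0>h(\tau z)$ on a nonempty open subset of $C$. If not, the relatively closed sets $\{h\le0\}$ and $\{h\circ\tau\ge0\}$ cover $C$. They are disjoint by (7), and $C$ is connected, so one of them is all of $C$. By (7), symmetry and continuity, $h$ would then have one sign on $\mathbb S$. This contradicts Lemma A2(c).

*Step 4: A growing disturbance.* Let $f=D_{1d}p$. By Step 2, on $\mathbb S_+$ this function is positive on $\Omega$ and zero elsewhere. On $C$, define
$$f_+=\tfrac12(f\circ\tau+f),\qquad f_-=\tfrac12(f\circ\tau-f).$$
For a function $a$ on $C$, let $\phi_a$ be the function of type $(1,2)$ with
$$\phi_a(z)=f_+(z)+a(z),\qquad\phi_a(\tau z)=f_+(z)-a(z)\qquad(z\in C).$$
Then $\phi_{f_-}=f\circ\tau$, so $Q(\phi_{f_-})=Q(f)=0$.

The function $\phi_{|f_-|}$ places the larger of $f(z)$ and $f(\tau z)$ at $z\in C$, and the smaller at $\tau z$. It has the same norm as $f$. It is also admissible. Indeed, if the smaller value is positive, both points lie in $\Omega$. If the larger is positive, at least one point lies in $\Omega=\{h>0\}$, and then $z$ does by (7).

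Write $G=G_{12}$. Expanding the quadratic form gives
$$Q(\phi_{|f_-|})-Q(\phi_{f_-})=2^dg\iint_{C\times C}\Big\{A\,\big[|f_-(z)f_-(y)|-f_-(z)f_-(y)\big]+2B\,\big[|f_-(z)|-f_-(z)\big]f_+(y)\Big\}\,d\sigma\,d\sigma,\tag{8}$$
where
$$A=G(z,y)-G(z,\tau y)-G(\tau z,y)+G(\tau z,\tau y),$$
$$B=G(z,y)+G(z,\tau y)-G(\tau z,y)-G(\tau z,\tau y).$$

To sign $A$ and $B$, fix $z,y\in C$. For $|u|\le z_2y_2+z_dy_d$, put
$$\psi(u)=\sum_{(\epsilon_n)_{n\ne2,d}}\epsilon_1\,k_e\Big(u+\sum_{n\ne2,d}\epsilon_nz_ny_n\Big).$$
Reversing all signs shows that $\psi$ is odd. Pairing $\epsilon_1=\pm1$ writes $\psi$ as a sum of differences $k_e(u+Z+z_1y_1)-k_e(u+Z-z_1y_1)$, so $\psi$ is strictly increasing. It is unchanged when $\tau$ is applied to $z$ or $y$, and
$$G(z,y)=2\big[\psi(z_2y_2+z_dy_d)+\psi(z_2y_2-z_dy_d)\big].$$
Substitution yields
$$A=4\big[\psi(z_2y_2+z_dy_d)-\psi(z_2y_d+z_dy_2)\big],$$
$$B=4\big[\psi(z_2y_2-z_dy_d)+\psi(z_2y_d-z_dy_2)\big].$$
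The arguments in $A$ differ by $(z_2-z_d)(y_2-y_d)>0$. Those in $B$ sum to $(z_2-z_d)(y_2+y_d)>0$. Hence $A>0$ and $B>0$.

By Step 3, $f_-<0<f_+$ on an open set, and $f_+\ge0$ throughout $C$. So (8) is strictly positive, which contradicts stability.

*Step 5: Conclusion.* We have shown that $s_1>s_2=\dots=s_d$. By Lemma A2(a), $p$ and $h$ depend only on $|z_1|$. Step 2 for the pair $(1,2)$ shows that $h$ is strictly increasing in $|z_1|$. It takes both signs by Lemma A2(c). ∎

**Lemma A4 (Uniqueness).** *For each $g\in(g^*,\bar g)$ there is at most one stable profile up to rotation, and its cutoff $\xi$ is strictly increasing in $g$.*

*Proof.* Take stable profiles $p$ and $q$ at gains $g_p,g_q\in(g^*,\bar g)$, both rotated to have the first coordinate as their axis. Write $D=D_{12}$. By (6) and the symmetry of $K$,
$$g_p\int_{|z_1|>\xi_p}Dh_p\,Dh_q\,d\sigma=g_pg_q\langle Dp,KDq\rangle=g_q\int_{|z_1|>\xi_q}Dh_p\,Dh_q\,d\sigma .$$
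The integrand is positive almost everywhere by Step 2 above. Hence $\xi_p-\xi_q$ has the same sign as $g_p-g_q$.

If the gains are equal, the profiles therefore share the same set $\Omega$. Choose $c>0$ so that $f=Dp-c\,Dq$ integrates to zero over $\mathbb S_+$. By (6), $f=\mathbf 1_\Omega gKf$, so $Q(f)=0$. Step 1 above shows that $f$ has one sign on $\mathbb S_+$, and thus $f=0$. Both profiles depend only on $z_1$ and vanish at $z_1=0$, so $p=cq$. On $\Omega$ we have $p-gKp=\frac12=q-gKq$, which forces $c=1$. ∎

**Lemma A5 (Existence and Volume).** *A stable profile exists at every $g\in[0,\bar g)$. All stable profiles at $g$ have the same mass $m(g)\le\frac12$. The function $m(g)$ is continuous, and $g\,m(g)$ is strictly increasing.*

*Proof.* At $g=0$ the only profile is $\frac12$. For $g>0$, consider the potential
$$\Phi_g(p)=\int p\,d\sigma-\|p\|^2+g\langle p,Kp\rangle,\qquad0\le p\le1 .$$
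The feasible set is weakly compact in $L^2$, and $K$ is compact, so a maximizer exists. Its first-order condition is (3). Its second-order condition gives $Q(f)\le0$ for bounded $f$ supported where $p$ is bounded away from $0$ and $1$. By density, the maximizer is stable. Lemmas A2(c) and A4 show that all stable profiles have its mass.

Since $p=\max\{h,0\}$, we have $\|p\|^2=\langle p,h\rangle=\frac m2+g\langle p,Kp\rangle$. Therefore
$$m(g)=2\max\Phi_g,\tag{9}$$
which is continuous in $g$.

Let $p$ be a maximizer. Then $0\ge\Phi_g(1-p)-\Phi_g(p)=g\mu_0(1-2m)$, so $m\le\frac12$. For $g'>g$, the function $(g/g')p$ is feasible, and
$$g'\,\Phi_{g'}\big(\tfrac g{g'}p\big)-g\,\Phi_g(p)=g\big(1-\tfrac g{g'}\big)\|p\|^2>0 .$$
By (9), $g'm(g')>g\,m(g)$. ∎

### A.3 Proofs for Section 3

**Proof of Proposition 1.** The bound on $R(0)$ keeps every equilibrium gain below $\bar g$. The gains of stable equilibria are the fixed points of
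$$T_\beta(g)=\tfrac12(1-x)\,R\big((1-x)m(g)+\tfrac12x(1-\beta)\big).$$
This function is continuous, positive and bounded by $\frac12(1-x)R(0)<\bar g$. So a fixed point exists.

Let $g<g'$ be fixed points for $\beta$ and $\beta'$, with volumes $V,V'\le\frac12$. Then $V'<V$. Since $VR(V)$ is nondecreasing, $g'V'\le gV$. If $\beta'\le\beta$, however, (1) and Lemma A5 give $g'V'>gV$. Hence $\beta'>\beta$. Equal gains imply equal volumes and therefore equal $\beta$. The fixed point $g(\beta)$ is thus unique and strictly increasing. It is continuous because it is bounded and has a closed graph.

By uniqueness, $T_\beta(g)-g$ is positive below $g(\beta)$ and negative above it. Since $T_\beta(g^*)=\Gamma(\beta)$, the sign of $g(\beta)-g^*$ is the sign of $\beta-\beta^*$. Part (b) now follows from Lemmas A3 and A4.

For (a), it remains to exclude unstable equilibria. By Lemma A2(c), such an equilibrium has $g\ge g^*$. Let $V^*=(1-x)m^*+\frac12x(1-\beta)$. Since $g\ge g^*>\Gamma(\beta)$, we have $V<V^*\le\frac12$, and so
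$$gV\le\Gamma(\beta)V^*<g^*V^*.$$
But $gm\ge g\bar m(g)\ge g^*m^*$, which gives $gV\ge g^*V^*$. This is a contradiction.

For (c), the limit from below is $\bar m(g^*)=m^*$. Above $\beta^*$, the stable profiles with axis $v$ are uniformly Lipschitz. Any limit point as $\beta\downarrow\beta^*$ is a profile at $g^*$ that depends only on $z\cdot v$. By Lemma A2(c), it equals $m^*+a\,[d(z\cdot v)^2-1]$ for some number $a$. It vanishes at $z\cdot v=0$, so $a=m^*$. The variances follow from $\int z_1^2\,d\sigma=1/d$ and $\int z_1^4\,d\sigma=3/[d(d+2)]$. ∎

**Proof of Proposition 2.** Fix any smooth $k$ with $k(0)<0$. As $d\to\infty$, $z_1$ concentrates at zero. Iterating (4) gives
$$\mu_0\to k(0),\qquad d\mu_1\to k'(0),\qquad d^2\mu_2\to k''(0),\qquad\sup_{\ell\ge j}|\mu_\ell|\le\|k^{(j)}\|_\infty\,d^{-j}.$$
Also, $k_e$ is negative near zero and $\int z_1^8\,d\sigma\le105/d^4$. Markov's inequality then gives $\kappa=O(d^{-4})$. For the softmax feed,
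$$k'(0)=be^{-\theta}(1-\theta r),\qquad k_e''(t)=be^{-\theta}\theta\big[(2-\theta r)\cosh\theta t+\theta t\sinh\theta t\big].$$

(a) Here $k'(0)>0$. For small $c$ and $g<cd^2$, we have $g\mu_\ell<1$ for all $\ell\ne1$. By (5), a profile is determined by the vector $\int zp\,d\sigma$. It is therefore invariant under all orthogonal maps that fix this vector. If the vector is zero, then $p$ is the interior constant $\bar m(g)$, which is unstable when $g\mu_1>1$.

(b) We use only the properties
$$k(0)<0,\qquad k'(0)<0,\qquad k_e''>0\text{ on }[-1,1].\tag{10}$$
For large $d$ they give $\mu_0,\mu_1<0$, $\mu_2\sim k''(0)/d^2>0$ and $\nu=O(d^{-3})$. So Condition P holds, $\bar g\ge cd^3$, and $\bar g>2g^*$. Given $x$ and $\beta^*$, choose $M$ so that $\Gamma(\beta^*)=g^*$. The volume appearing in $\Gamma$ is at most $\frac12$, so $\frac12(1-x)M\le2g^*<\bar g$.

(c) Now $\mu_0,\mu_1,\mu_2<0$ for large $d$. For small $c$ and $g<cd^3$, all coefficients in (5) are positive. ∎

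**Proof of Proposition 3.** The map $z\mapsto-z$ preserves the equilibrium and exchanges the two groups, which proves (a).

For (b), a representative equilibrium exists by the intermediate value theorem. Denote its mass, gain and volume by $m_0$, $g_0$ and $V_0$. If $m\le m_0$, then $V\le V_0\le\frac12$, so $g\ge g_0$ and $gV\le g_0V_0$. But Lemma A2(b) gives $gm>g\bar m(g)\ge g_0m_0$, and hence $gV>g_0V_0$. Thus $m>m_0$.

The engagement payoff of a post at $z$ is $2p(z)-1$. Its average over civil posts is $2\|p\|^2/m-1\ge2m-1>2m_0-1$. Expected surplus at $z$ is $\mathbb E\max\{U^c(z),0\}=p(z)^2$. Its total is $\|p\|^2\ge m^2>m_0^2$, while it is zero in the silent band. ∎

### A.4 Proofs for Section 4

**Proof of Proposition 4.** (a) With $s=\theta(t-r)$,
$$k'(t)/b=\eta+(1-\eta)e^{-\theta(1-r)}(1+s)e^s .$$
Since $(1+s)e^s\ge-e^{-2}$, this is positive when $\eta\ge\eta^*$ and $\theta>0$. It equals $1$ when $\theta=0$. So $k'>0$, and (4) gives $\mu_1>\mu_\ell$ for $\ell\ge2$.

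Let $p=P(z_1)$ be stable. Then $f=D_{12}p=z_2P'(z_1)$ is odd in $z_2$, and $Q(f)=0$. For any function $f$ that is odd in $z_2$,
$$\langle f,Kf\rangle=2\iint_{z_2,y_2>0}\big[k(z\cdot y)-k(z\cdot y-2z_2y_2)\big]f(z)f(y)\,d\sigma\,d\sigma,$$
and the bracket is positive. If $P'$ took both signs on sets of positive measure, the admissible function $z_2|P'(z_1)|$ would have $Q>0$. So $P$ is monotone.

(b) Take $\theta=2$, $\alpha=1$, $\omega=-1$ and $\gamma=1-r$. Then $k'(0)/b=\eta-(1-\eta)e^{-2}(2r-1)$, which is negative for $r<1$ close to $1$. Also $k(0)<0$. The floor contributes an affine term to $k$, and $\theta r<2$, so $k_e''>0$. Thus (10) holds, and the proof of Proposition 2(b) applies. ∎

**Proof of Proposition 5.** Take perturbations $(\lambda_n,\tilde k_n)$ converging uniformly to the baseline, and profiles $p_n$ at gains $g_n\le\frac12(1-x)R(0)$. Then $h_n=\frac12+g_nKp_n+o(1)$ uniformly, and the functions $Kp_n$ are uniformly Lipschitz. Along a subsequence, $g_n$ converges, and $h_n$ and $p_n$ converge uniformly to the functions $h$ and $p$ of a baseline profile.

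By Lemma A2(b), all such profiles therefore have $h_n<1$ once the perturbation is small. So (9) holds for maximizers of the perturbed potential. These are stable and their mass is continuous in $g$. The intermediate value theorem then gives a stable equilibrium.

Now suppose that the $p_n$ are stable equilibria. Their limit satisfies (1)–(3). Let $f$ be bounded, have mean zero, and be supported in a compact subset of the limit's open set $\Omega$. For large $n$, $f/\lambda_n$ is admissible for $p_n$, so
$$g_n\iint\tilde k_n(z,y)f(z)f(y)\,d\sigma\,d\sigma\le\int f^2/\lambda_n\,d\sigma .$$
In the limit, $Q(f)\le0$. Such functions are dense among admissible disturbances, so the limit is stable. By Proposition 1, it is a two-camp equilibrium, and its $h$ is strictly negative on the compact set $\{|z\cdot v|\le\xi(\beta)-\Delta\}$. Both remaining claims therefore hold eventually along the subsequence, which rules out any sequence of counterexamples. ∎

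**Proof of Proposition 6.** Inequality (5) does not involve the constant term, so every profile is still even. Hence $h\le c_0+g\kappa\|p\|_\infty$, where $g\kappa<\frac12$. If $c_0\le0$, this forces $p=0$. If $c_0>0$, it gives $\|p\|_\infty<2c_0\le1$. The upper truncation is then inactive, and $p/(2c_0)$ solves (3). The converse follows by scaling a baseline profile. Scaling changes neither $\Omega$ nor $Q$. ∎
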